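# The degree of nonlinearity needed for structural accessibility of networked systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angulo, Aparicio and Moog showed that a network admits accessible nonlinear dynamics as soon as its inputs reach every state node. We ask how nonlinear these dynamics must be. For every such network we prove that the least degree of accessible polynomial dynamics is $\mu$ or $\mu+1$. Here $\mu$ is the least degree at which the state nodes can be matched to distinct non-constant monomials in their in-neighbors. It is computable in polynomial time, and $\mu=1$ is Lin's condition. Both values occur for every $\mu\ge2$. Already for $\mu=2$, deciding between them is at least as hard as deciding generic rigidity of graphs in arbitrary dimension. Bounding the degree also breaks the duality with observability: one self-dual network with $N$ states needs degree $N$ to be accessible, but only about $\frac12\log_2N$ to be observable.

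**Index Terms:** networks; polynomial systems; accessibility; observability; matchings; rigidity.

## I. Introduction

For many large systems we know which variables interact, and little about the laws of interaction. Structural control theory asks what this information implies. For linear dynamics, Lin's theorem gives two conditions for generic controllability: the inputs must reach every node, and the graph must have no dilation [1], [2]. Angulo, Aparicio and Moog [3] proved that the second condition disappears if arbitrary meromorphic dynamics are allowed and accessibility replaces controllability.

Their theorem places no limit on the nonlinearity. For $N$ states and one input, its proof uses $N$ different exponents, hence degree at least $N$. Many network models are quadratic or cubic, so it matters how far this degree can be lowered on a given graph.

The closest later work prescribes the monomials of a homogeneous polynomial system with additive inputs [4], [5]. Pickard, Mao, Yang and Chen [5] show that a matching of states to monomials is necessary. They prove sufficiency when the matching and an acyclic accessible part together contain at most one feedback hyperedge. Delabays *et al.* [6] obtain a sufficient condition for non-homogeneous systems by keeping only their top-degree part. These tests fail in every degree on two nodes that share their only in-neighbor, because one variable has just one monomial of each degree.

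In this Note we determine the required degree to within one, for every input-connected graph and with no restriction on its cycles. The lower bound is the monomial count of [4], [5], taken over all degrees up to a given one. The main work is a construction that exceeds this bound by only one. We then show that the extra unit is sometimes necessary, and that deciding when it is necessary contains the generic rigidity problem.

Section II recalls the known graph conditions. Section III states the problem and the results, which are proved in Sections IV–VI. Section VII discusses their scope.

## II. Preliminaries

Consider
$$\dot x=f(x,u),\qquad y=h(x),\tag{1}$$
with $x\in\mathbb R^N$, $N\ge1$, and $u\in\mathbb R^M$. Its *graph* $\mathcal G$ has one node per state, input and output, and we identify each node with its variable. There is an edge $v\to x_i$ when $\partial f_i/\partial v\not\equiv0$, and an edge $x_j\to y_i$ when $\partial h_i/\partial x_j\not\equiv0$. Self-loops are allowed. The *tail-set* $T(i)$ is the set of in-neighbors of $x_i$. The graph is *input-connected* if every state node can be reached from an input node.

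For a function $\varphi(x)$ write
$$L\varphi=\sum_i f_i(x,u)\,\partial_i\varphi ,\qquad \partial_i=\partial/\partial x_i .$$
An *autonomous element* is a non-constant analytic function of $x$, defined on an open box, whose time derivatives are all independent of $u$. The system is *accessible* if it has none [7]. The autonomous elements that we exhibit are polynomials, so our results also hold if they are required to be globally meromorphic. The system is *observable* if the Jacobian of $y,\dot y,\ddot y,\dots$ with respect to $x$ has rank $N$ for generic $x,u,\dot u,\dots$.

**Theorem 1** ([1]–[3]).

(i) $\mathcal G$ is the graph of a controllable linear system iff it is input-connected and its state nodes can be assigned distinct in-neighbors.

(ii) $\mathcal G$ is the graph of an accessible meromorphic system iff it is input-connected. It is the graph of an observable meromorphic system iff every state node has a path to an output.

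The two conditions in (ii) are exchanged by *duality*, which reverses all edges and swaps inputs with outputs.

**Example 1.** Let $\mathcal B_N$ be the self-dual graph with edges $u\to x_i\to y$ for $i=1,\dots,N$. The case $N=2$ is the running example of [3]. The dynamics $\dot x_i=u^i$ are accessible, because $L\varphi=\sum_iu^i\partial_i\varphi$ depends on $u$ unless $\varphi$ is constant. If instead all $f_i$ are polynomials of degree less than $N$, some nontrivial combination $\sum c_if_i$ is constant. Then $\sum c_ix_i$ is autonomous.

## III. Problem statement and main results

For $d\ge1$, let $\mathcal P_d(\mathcal G)$ be the vector space of all $f$ such that each $f_i$ is a polynomial of degree at most $d$ in the variables of $T(i)$. The degree counts states and inputs together. Almost every element of $\mathcal P_d(\mathcal G)$ uses all the edges entering state nodes.

**Definition 1.** The *accessibility degree* $\delta(\mathcal G)$ is the least degree of $f$ among accessible polynomial systems with graph $\mathcal G$. The *observability degree* $\omega(\mathcal G)$ is the least degree of $(f,h)$ among observable polynomial systems with graph $\mathcal G$.

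**Definition 2.** A monomial is *available* to $x_i$ if it is non-constant and all its variables lie in $T(i)$. A set of state nodes is *$d$-matchable* if its nodes can be assigned distinct available monomials of degree at most $d$. The *matching degree* $\mu(\mathcal G)$ is the least $d$ for which the set of all state nodes is $d$-matchable.

An input-connected graph has $\mu\le N$. To test $d$-matchability it suffices to list at most $N$ monomials per node, since a node with $N$ choices can be matched last. Thus bipartite matching computes $\mu$ in polynomial time.

Our main result follows.

**Theorem 2.** Every input-connected graph satisfies
$$\mu(\mathcal G)\le\delta(\mathcal G)\le\mu(\mathcal G)+1 .$$
For $d\ge\delta(\mathcal G)$, all systems in $\mathcal P_d(\mathcal G)$ outside a proper algebraic subset are accessible.

*Proof.* See Lemmas 1 and 2 and Proposition 1 in Section IV. ∎

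By Theorem 1(i), $\mu=1$ implies $\delta=1$. In higher degrees there is a second obstruction.

**Example 2.** Suppose that $f$ is quadratic and that two nodes have tail-set $\{u\}$. Generically, a linear combination $\ell$ of these nodes satisfies $\dot\ell=u+c$. Then $L(\ell^2)=2\ell(u+c)$ is again quadratic. If it equals $\sum c_if_i$ up to a constant, then $\ell^2-\sum c_ix_i$ is autonomous. This can happen even when the $f_i$ are linearly independent modulo constants.

To describe the reach of this obstruction, let $\Gamma=(V,E)$ be a simple undirected graph. A *stress* of a placement $q:V\to\mathbb R^D$ is a family of edge weights $\Omega_{ab}=\Omega_{ba}$ such that $\sum_{b:\,ab\in E}\Omega_{ab}(q_a-q_b)=0$ for every $a$. The graph is *$D$-independent* if some placement has no nonzero stress.

**Theorem 3.**

(i) For every $d\ge2$ there are input-connected acyclic graphs with one input and $(\mu,\delta)=(d,d)$, and others with $(\mu,\delta)=(d,d+1)$.

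(ii) Given $\Gamma$ and $D\ge1$, one can construct, in time polynomial in $|V|$ and $D$, an input-connected acyclic graph with $\mu=2$ such that $\delta=2$ if $\Gamma$ is $D$-independent, and $\delta=3$ otherwise.

*Proof.* See Propositions 2 and 3 in Section V. ∎

A graph with $|V|>D$ is generically rigid in $\mathbb R^D$ iff it has a $D$-independent subgraph with $D|V|-\binom{D+1}2$ edges [8]. A largest such subgraph can be found greedily. Hence an exact polynomial-time analogue of Lin's criterion for quadratic dynamics would decide generic rigidity in all dimensions. Deterministic polynomial-time rigidity tests are classical for $D\le2$ [9], and one was recently announced for $D=3$ [10]. We know of none for $D\ge4$.

By Theorem 1(ii), structural observability is dual to structural accessibility and does not depend on the inputs. Both properties fail when the degree is bounded.

**Theorem 4.** The graph of Example 1 has $\delta(\mathcal B_N)=N$ and
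$$\omega(\mathcal B_N)=\min\Big\{d\ge1:\binom{2d}{d-1}\ge N\Big\}=\big(\tfrac12+o(1)\big)\log_2N .$$
If its input node is deleted, its observability degree becomes $N$.

*Proof.* See Example 1 and Proposition 4 in Section VI. ∎

### A. Driver nodes and small inputs

Consider a graph with state nodes only. A *root component* is a strongly connected component that receives no edge from outside. Without a degree bound, one driver node per root component suffices [3]. With a degree bound we obtain the following, in which the inputs enter additively.

**Corollary 1.** Let $\mathsf X_D$ be a set of state nodes, let $d\ge2$, and consider
$$\dot x=g(x)+\sum_{x_i\in\mathsf X_D}u_ie_i,\qquad g\in\mathcal P_d(\mathcal G),$$
where $e_i$ is the $i$-th coordinate vector.

(i) If some $g$ gives an accessible system, then $\mathsf X_D$ meets every root component and its complement is $d$-matchable.

(ii) If $\mathsf X_D$ meets every root component and its complement is $(d-1)$-matchable, then almost every $g$ gives an accessible system.

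*Proof.* (i) The variables of an undriven root component are autonomous. The matching condition follows from Lemma 2.

(ii) Delete the edges entering $\mathsf X_D$ and regard its nodes as inputs. Theorem 2 gives accessible dynamics of degree at most $d$ for the remaining nodes, if there are any. Append $\dot x_i=u_i$ for the drivers. If $L\varphi$ is constant, then $\varphi$ does not depend on the drivers, and is therefore constant. Now apply Lemma 1. ∎

For example, a hub pointing to $N-1$ leaves needs at least $N-d$ driver nodes in degree $d$, although one suffices in unbounded degree.

The matching degree also constrains non-polynomial dynamics.

**Corollary 2.** Let $f$ have an input-connected graph $\mathcal G$ and be analytic near the equilibrium $(x,u)=(0,0)$. There is $c\ne0$ such that, for each fixed $t$, the solution starting at $0$ satisfies
$$c^\top x(t)=O\big(\|u\|_\infty^{\mu(\mathcal G)}\big)\qquad\text{as }\|u\|_\infty\to0 .$$

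*Proof.* Gronwall's inequality gives $x=O(\|u\|_\infty)$ on $[0,t]$, which settles the case $\mu=1$. Otherwise apply Lemma 2 to the Taylor polynomial of $f$ of degree $\mu-1$. This gives $c\neq0$ with $c^\top f=O(|(x,u)|^\mu)$. Integrate. ∎

## IV. Proof of the Degree Theorem

We first record a standard form of the strong accessibility rank condition [7], [11]. Let $\mathcal L$ be the smallest Lie algebra of vector fields that contains all differences $f(\cdot,u)-f(\cdot,u')$ and is stable under brackets with every $f(\cdot,u)$.

**Lemma 1.** For polynomial $f$, the following are equivalent:

(a) $f$ is accessible;

(b) every analytic $\varphi$ on a box with $L\varphi$ constant is itself constant;

(c) $\mathcal L$ spans $\mathbb R^N$ at some point.

Consequently, if a finite-dimensional affine family of polynomial systems contains an accessible one, then all its members outside a proper algebraic subset are accessible.

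*Proof.* (a)⇒(b) is immediate.

(b)⇒(c). Suppose that the maximal rank of $\mathcal L$ is $r<N$. Near a point of rank $r$, Frobenius' theorem gives $N-r$ independent analytic functions $\eta$ annihilated by $\mathcal L$. The functions $L\eta$ are independent of $u$ and are also annihilated by $\mathcal L$, so $\dot\eta=H(\eta)$. If $H\equiv0$, then $L\eta_1=0$. Otherwise, straightening $H$ near a point where it is nonzero gives a function with $L\varphi=1$. Both cases contradict (b).

(c)⇒(a). Suppose that all time derivatives of $\xi$ are independent of $u$. The vector fields annihilating $\xi,\dot\xi,\ddot\xi,\dots$ form a Lie algebra with the two properties that define $\mathcal L$. So $\mathcal L$ annihilates $\xi$. Its fields are polynomial and hence span $\mathbb R^N$ on a dense set. Thus $\xi$ is constant.

Finally, (c) is witnessed by a nonzero determinant of brackets, which is a polynomial in the coefficients of $f$. ∎

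In particular, $\delta(\mathcal G)\le d$ as soon as $\mathcal P_d(\mathcal G)$ contains one accessible system, even one that omits some edges.

**Lemma 2.** If a set $\mathsf S$ of state nodes is not $d$-matchable and $f\in\mathcal P_d(\mathcal G)$, then a nontrivial combination $\sum_{x_i\in\mathsf S}c_if_i$ is constant. In particular, $\delta\ge\mu$.

*Proof.* By Hall's theorem, some $\mathsf S'\subseteq\mathsf S$ has fewer than $|\mathsf S'|$ available monomials of degree at most $d$ in total. The polynomials $f_i-f_i(0)$, for $x_i\in\mathsf S'$, lie in their span. ∎

We turn to the upper bound. Put $d=\mu+1\ge2$, and fix distinct available monomials $m_1,\dots,m_N$ of degree at most $d-1$.

**Levels.** Place the input nodes at level $0$. Then repeat the following until every state node is placed.

1. If some unplaced $x_i$ has all of $T(i)$ placed, place it one level above the highest level of a variable in $m_i$. Call it *plain*.
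2. Otherwise, every unplaced state node has an unplaced in-neighbor. Take a root component $C$ of the graph induced on the unplaced state nodes. Each node of $C$ has an in-neighbor in $C$, and so lies on a cycle in $C$. By input-connectedness, some edge $v\to c_1$ enters $C$ from outside, and $v$ is already placed. Choose a simple cycle $c_1\to\dots\to c_k\to c_1$ in $C$, possibly a self-loop. Place $c_j$ exactly $j$ levels above $v$. Call $c_1$ an *entry* and $c_2,\dots,c_k$ *relays*.

Order all inputs and states so that levels are non-decreasing. The *last variable* of a non-constant monomial is the latest variable dividing it. Each state $x_i$ has a *parent* $\pi_i\in T(i)$, one level below it:

- for a plain node, the last variable of $m_i$;
- for a relay $c_j$, the node $c_{j-1}$;
- for an entry $c_1$, the node $v$. In this case we also write $\rho_i=c_k$.

**Dynamics.** Define $f\in\mathcal P_d(\mathcal G)$ by
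$$f_i=\varepsilon\pi_i^d+g_i,\qquad g_i=\begin{cases}\pi_i\,m_i&\text{if $x_i$ is plain},\\ \pi_i&\text{if $x_i$ is a relay},\\ a_i\,\pi_i^{d-1}\rho_i&\text{if $x_i$ is an entry}.\end{cases}\tag{2}$$
The constants $\varepsilon$ and $a_i$ are chosen below.

Call a monomial *reduced* if it has degree at most one, or if its last variable has exponent at least two. Let $\mathcal Q$ be the span of the reduced monomials of degree at most $d$. This notion adapts the irreducible terms used to study conservation laws of the Korteweg–de Vries equation [12]. Its purpose is to exclude derivatives such as $L(\ell^2)$ in Example 2. By construction:

**(P1)** If $x_i$ is not an entry, then $f_i\in\mathcal Q$, and $f_i$ involves only variables of lower level than $x_i$.

Multiplying a monomial by its last variable is an injective operation, and different relays have different parents. So the $g_i$ of the non-entry nodes are distinct non-constant monomials. We can therefore fix a small $\varepsilon>0$ such that:

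**(P2)** The $f_i$ of the non-entry nodes are linearly independent modulo constants.

Let $F$ be the homogeneous part of $f$ of degree $d$. View it as a map from $\mathbb R^{N+M}$ to itself with zero input components. Following Jurdjevic and Kupka [13], let $W$ be the smallest subspace that contains the input directions and satisfies $F(W)\subseteq W$. Write $\partial_w$ for the derivative in a constant direction $w$.

**Lemma 3.** If $\varphi(x)$ is analytic on a box and $L\varphi$ is a polynomial of degree less than $d$, then $\partial_w\varphi=0$ for all $w\in W$.

*Proof.* The vectors $w$ with $\partial_w\varphi=0$ form a subspace containing the input directions. For such a $w$, every $\partial_i\varphi$ is also annihilated by $\partial_w$. Hence
$$0=\partial_w^d(L\varphi)=\sum_i(\partial_w^df_i)\,\partial_i\varphi=d!\;\partial_{F(w)}\varphi .$$
So this subspace is stable under $F$. ∎

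The next lemma deals with all the cycles at once.

**Lemma 4.**

(i) For each level $k$, the space $W$ contains a vector $w_k$ that is positive on level $k$ and zero elsewhere.

(ii) The $a_i$ can be chosen so that $e_i\in W$ for every entry $x_i$.

*Proof.* (i) Let $w_0$ be the sum of the input directions, and put $w_{k+1}=F(w_k)$. Suppose that $w_k$ has the stated form. Every monomial of $f_i$ contains $\pi_i$, so $F_i(w_k)=0$ unless $x_i$ has level $k+1$. The terms $\pi_i^{d-1}\rho_i$ vanish at $w_k$, because $\rho_i$ is higher than $\pi_i$. All other coefficients are positive, and the term $\varepsilon\pi_i^d$ makes $F_i(w_k)>0$ on level $k+1$. Note that the $w_k$ do not depend on the $a_i$.

(ii) Let $J_j$ be the Jacobian of $F$ at $w_j$. Then $J_jw$ is the coefficient of $s$ in $F(w_j+sw)$, so $J_jW\subseteq W$. We use two observations.

First, if $w$ is supported on level $j$, then $J_jw$ is supported on level $j+1$. At a relay $x_i$ of that level we have $F_i=\varepsilon\pi_i^d$. So $(J_jw)_i$ is a fixed positive multiple of the coordinate of $w$ at $\pi_i$.

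Second, let $w$ be supported on level $l>k$. A monomial contributes to $J_kw$ only if it has one factor of level $l$ and $d-1$ factors of level $k$. Such a monomial is not reduced. It must therefore be $\pi_i^{d-1}\rho_i$ for an entry with $\pi_i$ at level $k$ and $\rho_i$ at level $l$. Say that this entry has *type* $(k,l)$. At such an entry, $(J_kw)_i$ is $a_i$ times a fixed positive multiple of the coordinate of $w$ at $\rho_i$. All other coordinates of $J_kw$ vanish.

Now restrict
$$B=J_k\,J_{l-1}J_{l-2}\cdots J_{k+1}$$
to vectors supported on level $k+1$, with $B=J_k$ when $l=k+1$. The path along a cycle from its entry $x_i$ to $\rho_i$ continues through relays only. The two observations therefore show that $B$ is diagonal. Its diagonal element is $a_i\gamma_i$ at each entry of type $(k,l)$, where $\gamma_i>0$ does not depend on any $a_j$. Its other diagonal elements are zero.

Choose $a_i=i/\gamma_i$ for every entry. Then $i$ is a simple eigenvalue of the corresponding $B$, so the projection onto $e_i$ is a polynomial in $B$. Applying this projection to $w_{k+1}\in W$ gives $e_i\in W$. ∎

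It remains to treat the non-entry nodes. Renumber the states so that these are $x_1,\dots,x_{N'}$, in the order chosen above. Let $\mathcal A_n$ be the set of analytic functions, defined on boxes, that depend only on $x_1,\dots,x_n$.

**Lemma 5.** If $n\le N'$, $\varphi\in\mathcal A_n$ and $L\varphi\in\mathcal Q$, then $\varphi$ is affine.

*Proof.* We use induction on $n$. The case $n=0$ is trivial. The induction hypothesis, together with (P1) and (P2), gives two facts:

(α) if $\varphi_0\in\mathcal A_{n-1}$ and $L\varphi_0$ is constant, then $\varphi_0$ is constant;

(β) there is no $\varphi_0\in\mathcal A_{n-1}$ for which $L\varphi_0-f_n$ is constant.

Let $k$ be the level of $x_n$. By (P1), the polynomials $f_1,\dots,f_n$ involve only levels below $k$. Hence, on $\mathcal A_n$, the operator $L$ commutes with $\partial_n$ and with $\partial_{w_k}$.

*Step 1: if $\psi\in\mathcal A_n$ and $L\psi$ is constant, then $\psi$ is constant.*

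Put $\chi=\partial_n\psi$, so that $L\chi=0$. Suppose that $\partial_n\chi\not\equiv0$. Near a point where $\partial_n\chi\neq0$, a level set of $\chi$ is a graph $x_n=\varphi_0(x_1,\dots,x_{n-1})$. On this graph,
$$0=L\chi=(f_n-L\varphi_0)\,\partial_n\chi .$$
Since $f_n-L\varphi_0$ does not involve $x_n$, it vanishes on a box. This contradicts (β).

Thus $\chi\in\mathcal A_{n-1}$, and by (α) it is a constant $\kappa$. If $\kappa\ne0$, then $\varphi_0=x_n-\psi/\kappa$ contradicts (β). So $\psi\in\mathcal A_{n-1}$, and (α) applies.

*Step 2: the induction step.*

Let $q=L\varphi\in\mathcal Q$ and $\psi=\partial_n\varphi$. Then $L\psi=\partial_nq$ has degree less than $d$. Lemmas 3 and 4(i) give $\partial_{w_k}\psi=0$, and so
$$\partial_{w_k}(\partial_nq)=L(\partial_{w_k}\psi)=0 .$$
Thus the polynomial $\partial_nq$ is constant along every line parallel to $w_k$.

The polynomial $q$ involves no variable later than $x_n$. Its monomials are reduced, so each one containing $x_n$ either equals $x_n$ or is divisible by $x_n^2$. Hence $\partial_nq$ is constant on the hyperplane $x_n=0$. Every line parallel to $w_k$ meets this hyperplane, so $\partial_nq$ is constant everywhere.

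By Step 1, $\psi$ is a constant $\kappa$. Then $\varphi-\kappa x_n\in\mathcal A_{n-1}$ and $L(\varphi-\kappa x_n)=q-\kappa f_n\in\mathcal Q$. By induction, $\varphi$ is affine. ∎

**Proposition 1.** System (2) is accessible. Hence $\delta\le\mu+1$.

*Proof.* Suppose that $L\varphi$ is constant. By Lemmas 3 and 4(ii), $\varphi$ does not depend on any entry. By Lemma 5 it is affine, and by (P2) it is constant. Apply Lemma 1. ∎

**Remark 1.** If every state node has exactly one in-neighbor, then all nodes are plain and all $m_i$ are powers of $\pi_i$, hence already reduced. For $\mu\ge2$ the proof then works with $d=\mu$ and $g_i=m_i$. Together with Theorem 1(i), this shows that on forests rooted at the inputs $\delta=\mu$, which is the largest number of children of a node.

## V. Proof of the Sharpness Theorem

Both constructions use graphs in which no monomial is left over.

**Lemma 6.** Suppose that exactly $N$ monomials of degree at most $d$ are available in the whole graph. Let $\mathcal M$ be the span of these monomials and the constants. If $f\in\mathcal P_d(\mathcal G)$ is accessible, then $1,f_1,\dots,f_N$ is a basis of $\mathcal M$, and every polynomial $\varphi(x)$ with $L\varphi\in\mathcal M$ is affine.

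*Proof.* A linear dependence among $1,f_1,\dots,f_N$ would give a linear autonomous element, so they form a basis. If $L\varphi=c_0+\sum c_if_i$, then $\varphi-\sum c_ix_i$ has constant time derivative, and must be constant. ∎

**Proposition 2.** Theorem 3(i) holds.

*Proof.* The graph $\mathcal B_d$ has $\mu=\delta=d$.

For the second graph, take nodes $x_1,\dots,x_d$ with tail-set $\{u\}$. For each $j\le d$, add $\binom{d+1}2$ nodes with tail-set $\{u,x_j\}$. Match the first nodes to $u,\dots,u^d$. Match the $j$-th group to the $\binom{d+1}2$ monomials in $u,x_j$ of degree at most $d$ that contain $x_j$. This uses every available monomial of degree at most $d$. The first $d$ nodes are not $(d-1)$-matchable, so $\mu=d$.

Suppose that $f\in\mathcal P_d(\mathcal G)$ is accessible. By Lemma 6, the polynomials $1,f_1,\dots,f_d$ span all polynomials in $u$ of degree at most $d$. So a nonzero linear form $\ell(x_1,\dots,x_d)$ satisfies $L\ell=u+c$. Then $L(\ell^2)=2\ell(u+c)\in\mathcal M$, which contradicts Lemma 6. Theorem 2 now gives $\delta=d+1$. ∎

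For part (ii) we use stress matrices [14]. Given $p:V\to\mathbb R^{D+1}$, let $S(p)$ be the space of symmetric $V\times V$ matrices $\Phi$ such that
$$\Phi_{ab}=0\ \text{ for distinct non-adjacent }a,b,\qquad\sum_a\Phi_{ab}\,p_a=0\ \text{ for all }b .$$
If $p_a=\lambda_a(q_a,1)$ with all $\lambda_a\ne0$, then setting $\Omega_{ab}=\lambda_a\lambda_b\Phi_{ab}$ on the edges identifies $S(p)$ with the stresses of $q$. Such $p$ are dense, and the condition $S(p)=0$ is open. Therefore $\Gamma$ is $D$-independent iff $S(p)=0$ for some $p$.

**The graph.** The inputs are $u_a$, for $a\in V$, and $s_1,\dots,s_D$. Let $\sigma$ be the vector of the $K=D(D+3)/2\ge D+1$ monomials of degree one or two in $s$. Let
$$\tau_a=(u_a,\;u_a^2,\;u_as_1,\dots,u_as_D)^\top .$$
The *first layer* of state nodes consists of:

- a vector $v$ of $K$ nodes, each with tail-set $\{s_1,\dots,s_D\}$;
- for each $a\in V$, a vector $z_a$ of $D+2$ nodes, each with tail-set $\{u_a,s_1,\dots,s_D\}$.

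A node of $z_a$ is *paired* with $b\in V$ if $a=b$ or $ab\in E$. The node $v_j$ is paired with every $b$ if $j>D+1$, and with none otherwise.

For each first-layer node $x$, the *second layer* contains:

- two nodes $r_x,\tilde r_x$ with tail-set $\{x\}$;
- one node $r_{x,b}$ with tail-set $\{x,u_b\}$, for each $b$ paired with $x$.

Match $v,z_a,r_x,\tilde r_x,r_{x,b}$ to $\sigma,\tau_a,x,x^2,xu_b$, respectively. This uses every available monomial of degree at most two, so Lemma 6 applies. Since $r_x$ and $\tilde r_x$ share their only in-neighbor, $\mu=2$.

**Proposition 3.** This graph has $\delta=2$ iff $\Gamma$ is $D$-independent. Otherwise $\delta=3$.

*Proof.* (⇒) Let $f\in\mathcal P_2(\mathcal G)$ be accessible. Up to additive constants, its first layer has the form
$$\dot v=C\sigma,\qquad\dot z_a=A_a\tau_a+B_a\sigma .$$
By Lemma 6, the square block-triangular coefficient matrix is invertible. Hence so are $C$ and all $A_a$. Let $\alpha_a^\top\neq0$ be the first row of $A_a^{-1}$, and put
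$$\ell_a=\alpha_a^\top\big(z_a-B_aC^{-1}v\big).$$
These linear forms are independent, and $L\ell_a=u_a+c_a$ for some constants $c_a$. Let $p_a\in\mathbb R^{D+1}$ list the coefficients of $v_1,\dots,v_{D+1}$ in $\ell_a$. For a symmetric $\Phi$, comparing coefficients gives
$$\Phi\in S(p)\iff\text{for every $b$, the form }\sum_a\Phi_{ab}\ell_a\text{ involves only nodes paired with }b.\tag{3}$$
Take $\Phi\in S(p)$ and $\varphi=\frac12\sum_{a,b}\Phi_{ab}\ell_a\ell_b$. By (3),
$$L\varphi=\sum_b(u_b+c_b)\sum_a\Phi_{ab}\ell_a\in\mathcal M .$$
Lemma 6 forces $\Phi=0$. Thus $S(p)=0$.

(⇐) Choose $p$ with $S(p)=0$, and take
$$\dot v=\sigma,\qquad\dot z_a=\tau_a-\Big(\sum_{j\le D+1}p_{aj}\sigma_j\Big)e_1,\qquad\dot r_x=x,\qquad\dot{\tilde r}_x=x^2,\qquad\dot r_{x,b}=xu_b .$$
Then $\ell_a=z_{a,1}+\sum_{j\le D+1}p_{aj}v_j$ satisfies $L\ell_a=u_a$, and (3) holds for this $p$.

Write $f=X_0+\sum_m mX_m$, where $m$ runs over the entries of $\sigma$ and of the $\tau_a$. Each $X_m$ lies in $\mathcal L$. The first-layer parts of the $X_m$ are constant and form a basis of the first layer. Taking constant linear combinations, we find in $\mathcal L$, for each first-layer node $x$, the field
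$$Y_x=\partial_x+\sum_b(\partial_x\ell_b)R_b,\qquad R_b=\sum_{x'\text{ paired with }b}x'\,\frac{\partial}{\partial r_{x',b}} .$$
The brackets
$$[Y_x,X_0]=\frac{\partial}{\partial r_x}+2x\frac{\partial}{\partial\tilde r_x},\qquad[Y_x,[Y_x,X_0]]=2\frac{\partial}{\partial\tilde r_x}$$
supply the directions $r_x$ and $\tilde r_x$. The brackets $[Y_x,Y_{x'}]$ are constant vectors in the coordinates $r_{x,b}$. It remains to show that they span those coordinates.

Let a covector $(\kappa_{x,b})$ annihilate them all, and put $k_b=\sum_{x\text{ paired with }b}\kappa_{x,b}\,x$. Its value on $[Y_x,Y_{x'}]$ is
$$\sum_b\big(\partial_xk_b\,\partial_{x'}\ell_b-\partial_{x'}k_b\,\partial_x\ell_b\big).$$
Hence $\sum_b\mathrm dk_b\wedge\mathrm d\ell_b=0$. Since the $\ell_b$ are independent, Cartan's lemma gives $k_b=\sum_a\Phi_{ab}\ell_a$ with $\Phi$ symmetric. By (3), $\Phi\in S(p)=0$, so $\kappa=0$. Thus $\mathcal L$ has full rank and $\delta=2$.

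The last assertion follows from Theorem 2. ∎

## VI. Proof of the Observability Theorem

Fix $d\ge1$. Put $r=d+1$ for $\mathcal B_N$, and $r=1$ for $\mathcal B_N$ without its input. Let $R=\binom{r+d-1}{d-1}$ be the number of monomials of degree at most $d-1$ in $r$ variables. In the two cases, $R$ equals $\binom{2d}{d-1}$ and $d$, respectively.

**Proposition 4.** In either case, the graph admits an observable system of degree at most $d$ iff $N\le R$.

*Proof.* The dynamics have the form $f=\sum_{k=1}^rb_ku^{k-1}$ with $b_k\in\mathbb R^N$. Hence
$$x(t)=x(0)+\sum_{k=1}^r\theta_k(t)\,b_k,\qquad\theta_k(t)=\int_0^tu^{k-1},\qquad\frac{\partial y(t)}{\partial x_i(0)}=\partial_ih(x(t)).\tag{4}$$
For fixed $x(0)$, the last expression is a polynomial of degree at most $d-1$ in $\theta(t)$. Its time derivatives at $t=0$ form the $i$-th column of the observability Jacobian.

(⇒) If $N>R$, these $N$ polynomials are linearly dependent for every $x(0)$. The columns are then dependent for every input.

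(⇐) The case $N=1$ is trivial, so assume $2\le N\le R$, which forces $d\ge2$. Put $n=\min(r,N)$. Take $b_k=e_k$ for $k\le n$, and $b_k=0$ otherwise. Let
$$h=\sum_{k\le n}x_k^d+\sum_{j>n}x_j\,m_j(x_1,\dots,x_n).$$
Here the $m_j$ are distinct monomials of degree at most $d-1$, possibly including $1$, and different from all $x_k^{d-1}$. There are enough of them because $N\le R$. For $x(0)=0$, the functions $\partial_ih(x(t))$ are nonzero multiples of $N$ distinct monomials in $\theta(t)$.

We need a polynomial input for which no nonzero polynomial of degree at most $d-1$ vanishes along $\theta$. For $r=1$ this holds because $\theta(t)=t$.

For $r=d+1$, apply $d+1$ distinct constant inputs for arbitrary positive durations. By the Vandermonde determinant, the possible increments of $\theta$ fill an open set. So, given a nonzero polynomial that vanishes at the points recorded so far, we can prolong the input and record a point where it does not vanish. After at most $R$ steps, no nonzero polynomial of degree at most $d-1$ vanishes at all the recorded points. This property is open. It therefore survives replacing the input by a polynomial in $t$ that is sufficiently close in the $L^d$ norm.

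For this input, the $N$ functions $\partial_ih(x(t))$ are linearly independent polynomials in $t$. So the Jacobian has rank $N$. A small perturbation of $(f,h)$, within degree $d$, creates any missing edges and preserves the rank. ∎

## VII. Discussion and Concluding Remarks

Theorem 2 describes the range between the two parts of Theorem 1. Dilations remain obstructions in every fixed degree, once monomials are counted in place of in-neighbors. When the dilations are gone, one further degree removes every other obstruction. Theorem 3 shows that this further degree cannot be saved in general.

The results also qualify the suggestion, made in [3] about the locomotion of *C. elegans*, that nonlinearity restores directions lost to a dilation. By Corollary 2, near an equilibrium of any analytic model, some state direction responds at best to order $\mu$ in the input amplitude. A restored direction may therefore be very hard to excite with weak inputs.

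There are three limitations. Accessibility is weaker than controllability, and we claim only the former. The degree question is informative only when some nodes lack self-loops, since $\mu=1$ otherwise. Finally, we computed the observability degree only for the graphs of Theorem 4. That theorem shows that a general formula must depend on the inputs, and so cannot come from Theorem 2 by reversing edges.
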